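# TrialRank: Minimax Regret for Online Ranking when the Click Model Holds on Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online learning to rank, a learner shows $K$ of $L$ items in each of $n$ rounds and tries to collect clicks. TopRank has regret $\tilde O(\sqrt{K^3Ln})$ under four assumptions on the click model, and the accompanying lower bound is $\Omega(\sqrt{KLn})$. The fourth assumption constrains individual lists, but the analysis uses only one consequence of it: an inequality about shuffling the blocks of a partition. We take this inequality as the hypothesis and determine the minimax regret up to logarithmic factors. We show that *(a)* if it holds for partitions of the kind TopRank uses, the rate is $K\sqrt{Ln}$; *(b)* if it holds only for partitions consistent with the optimal list, the rate is $K\sqrt{Ln}+K^2\sqrt n$, which equals $\sqrt{K^3Ln}$ when $L=O(K)$; and *(c)* the second term is forced by models that, under such shuffles, violate the original assumption with probability only $e^{-\Omega(K)}$.

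## 1 Introduction

A system that learns to rank from clicks needs some model of its users, because there are too many lists to try them all. Narrow models are well understood. For example, the minimax regret in the cascade model is $\tilde\Theta(\sqrt{Ln})$ for large catalogues [13]. Real users need not follow any one such model, which raises the question of how much regret must be paid for generality.

Zoghi et al. [14] introduced BatchRank, which handles a family of click models by shuffling items within blocks and splitting the blocks as evidence accumulates. Lattimore, Kveton, Li and Szepesvári [8] replaced this family by four assumptions on the click probabilities. They proved that their algorithm, TopRank, has regret $O(\sqrt{K^3Ln\log n})$, gave a lower bound of $\Omega(\sqrt{KLn})$ in the document-based model, and asked what the hard problems look like. Later work refined the confidence bounds [3] and the gap-dependent regret [4]. RecurRank [9] attains $\tilde O(K\sqrt{Ln})$, but in a factored model whose assumptions are incomparable with those of [8]. We know of no earlier lower bound above $\sqrt{KLn}$ for a class on which the guarantee of TopRank holds.

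The proof in [8] covers more models than its statement does. Its fourth assumption is used once, to bound the regret of a shuffle by the clicks that items lose to the best item in their block. We find the minimax regret of the class defined by this property. It is $\tilde\Theta(K\sqrt{Ln})$. So, in the generality in which it is proved, the upper bound of [8] can be improved by a factor of $\sqrt K$ and no more, up to logarithms.

TopRank needs the property even for partitions that contain no optimal list. We also solve the case where it is granted only for partitions that do contain one. A new term $K^2\sqrt n$ then appears, and it persists when the fourth assumption itself holds in expectation. Hence $\sqrt{K^3Ln}$ is the minimax rate of these classes in the re-ranking regime $L=O(K)$.

Our upper bounds apply to every model of [8] with distinct attractiveness values. Our lower bounds concern the larger classes just described, and make no claim about the minimax regret under the fourth assumption in its original form.

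## 2 Online learning to rank

There are $L$ items and $K\le L$ visible positions. An action $a$ is a permutation of $[L]$, where $a(k)$ is the item at position $k$. The items $a(1),\dots,a(K)$ are *shown*, and the order of the others is irrelevant. In round $t$ the learner chooses $A_t$ and sees which items are clicked. Given the past and $A_t=a$, position $k$ is clicked with an unknown probability $v(a,k)$.

There is an unknown attractiveness function $\alpha:[L]\to(0,1]$, which we take to be injective, as in Theorem 1 of [8]. Let $a^*$ sort the items by decreasing attractiveness, and put $v_k^*=v(a^*,k)$. The regret is

$$R_n=\mathbb E\sum_{t=1}^n\Delta(A_t),\qquad \Delta(a)=\sum_{k=1}^K\big(v^*_k-v(a,k)\big).$$

The letters $C$ and $c_0$ denote positive universal constants, and $C$ may change from line to line.

**Remark 1.** The upper bounds allow any dependence between the clicks of a round. The lower bounds use independent clicks.

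## 3 Modeling assumptions

We keep the first three assumptions of [8] throughout.

**Assumption 1.** $v(a,k)=0$ for $k>K$.

**Assumption 2.** $\Delta(a)\ge0$ for every action $a$.

**Assumption 3.** If $a(k)=i$, $\alpha(i)>\alpha(j)$ and $\sigma$ exchanges $i$ and $j$, then $v(a,k)\ge\frac{\alpha(i)}{\alpha(j)}\,v(\sigma\circ a,k)$.

The fourth is the one we relax.

**Assumption 4.** If $a(k)=a^*(k)$, then $v(a,k)\ge v_k^*$.

A *partition* is an ordered sequence of disjoint nonempty blocks covering $[L]$. A *shuffle* of it lists the blocks in order, each in an independent uniformly random order. A block is *visible* if it occupies a position in $[K]$, and its *leader* is its most attractive item.

A partition is *led* if the leader of each visible block is more attractive than every item in later blocks. It is *correct* if some shuffle of it agrees with $a^*$ on $[K]$. Correct partitions are led. The converse fails: if $K=2$ and $a^*=(1,2,3)$, then $(\{1,3\},\{2\})$ is led but not correct.

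Consider the following inequality for a shuffle:

$$\sum_{k=1}^K v_k^*\;\le\;\sum_{\text{blocks }P}|P|\cdot\mathbb P(\text{the leader of }P\text{ is clicked}).\tag{1}$$

**Assumption 5.** Inequality (1) holds for every led partition.

The proof of Theorem 1 in [8] uses Assumption 4 only to derive (1). Outside the failure event of that proof, the partitions of TopRank are led (by Lemma 3 there). The analysis of TopRank therefore applies unchanged under Assumptions 1–3 and 5.

A second relaxation is to read Assumption 4 in expectation.

**Assumption 6.** If $A$ is a shuffle of a correct partition and $k\le K$, then $\mathbb E[v(A,k)\mid A(k)=a^*(k)]\ge v_k^*$.

Our last assumption is weaker than both.

**Assumption 7.** Inequality (1) holds for every correct partition.

Given Assumptions 1–3, we have $4\Rightarrow5\Rightarrow7$ and $4\Rightarrow6\Rightarrow7$. The relaxation admits ordinary behavior. A user who tends to skip an item when the next one looks better satisfies Assumption 5 but not Assumption 4. Appendix A proves these claims.

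## 4 Algorithm

We first fix notation for a given partition. The *last block* $B$ is the one containing position $K$, and the blocks before it are the *upper blocks*. Let $M=|B|$, let $m$ be the number of visible positions of $B$, and let $r=M/m$. Put $r_B=r$, and $r_P=1$ for upper blocks $P$. A shuffle shows each item of a visible block $P$ with probability $1/r_P$.

For an item $i$ in a visible block, let $\nu_i$ be its click probability under a shuffle, given that it is shown. Write $\nu_{(1)}\ge\dots\ge\nu_{(M)}$ for the sorted values in $B$, and likewise for estimates. Set

$$\Lambda=10\log n,\qquad X=\{2^{-u}:1\le u\le\lceil\log_2 n\rceil\}.$$

To *estimate* the upper blocks to accuracy $x$, play $\lceil3\Lambda/x^2\rceil$ shuffles. To estimate $B$, play $\lceil3r\Lambda/x^2\rceil$ shuffles. In both cases, $\hat\nu_i$ is $r_P$ times the click frequency of $i\in P$ in these rounds.

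The algorithm keeps a state, which determines a partition and a list of *tests*. Each test $e$ has a weight $\omega(e)\ge1$ that measures its cost.

> **Algorithm 1: TrialRank**
>
> Repeat the following *trial* until $n$ rounds have been played.
> 1. Compute the partition and the tests of the current state. Let $D$ be the number of tests.
> 2. Select at most one test, choosing $e$ with probability $1/(D\,\omega(e))$.
> 3. If a test was selected, run it on fresh data and update the state. Otherwise play one shuffle.

In the **relation version**, the state is a set $G$ of pairs, initially empty. A pair $(j,i)\in G$ records that $i$ has beaten $j$. The partition is built as in TopRank: each block consists of the remaining items not beaten by any remaining item. There are two tests for each $x\in X$, one for the upper blocks with weight $\Lambda/x^2$ and one for $B$ with weight $r\Lambda/x^2$. Each estimates its blocks to accuracy $x$. It then adds $(j,i)$ to $G$ whenever $i$ and $j$ share one of these blocks and $\hat\nu_i>\hat\nu_j+2x$.

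In the **partition version**, the state is a partition, initially a single block. For each $x\in X$ there are the following tests. The first two are splitting and elimination rules of the kind used in [9, 14].

- **Split**$(x)$, with weight $\Lambda/x^2$. Estimate the upper blocks to accuracy $x$. Sort each by decreasing $\hat\nu$ and cut it wherever consecutive estimates differ by more than $2x$.
- **Drop**$(x)$, with weight $r\Lambda/x^2$. Estimate $B$ to accuracy $x$. Move the items with $\hat\nu_i<\hat\nu_{(m)}-2x$, if any, to a new block directly after $B$.
- **Peel**$(x,j)$, for $j\in\{1,2,4,\dots\}$ with $j<m$, with weight $j(m+r)\Lambda^2/x^2$.
  1. Estimate $B$ to accuracy $x$ and let $S=\{i\in B:\hat\nu_i\ge\hat\nu_{(j)}-3x\}$. Abort if $|S|\ge\min\{2j,m\}$.
  2. Draw $\tau$ uniformly from $(\hat\nu_{(j)}-2x,\ \hat\nu_{(j)}-x)$.
  3. *Probe* each $i\in S$ in turn. That is, play shuffles conditioned on showing $i$ until its click frequency $Y_N$ over $N$ such rounds satisfies $|Y_N-\tau|>\sqrt{\Lambda/N}$. Abort if this has not happened after $N_0=\lfloor256\Lambda j^2/x^2\rfloor+1$ rounds.
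  4. Move the items whose probes ended above $\tau$ to a new block directly before $B$.

An aborted test leaves the state unchanged.

**Remark 2.** An estimation error could create a cycle in $G$. The analysis charges the largest possible regret to any such error, so the behavior afterwards does not matter.

**Illustration.** Take $K=4$ and the partition $(\{1\},\{2,\dots,7\})$, so that $m=3$ and $r=2$. Suppose $(\nu_2,\dots,\nu_7)=(.60,.58,.30,.29,.28,.10)$ and the estimates are exact. Then Drop$(1/32)$ removes item 7 from the last block. Peel$(1/32,2)$ probes only items 2 and 3, and separates them from the rest.

## 5 Regret analysis

**Theorem 1.** *Let $n\ge2$ and let Assumptions 1–3 hold.*

*(a) Under Assumption 5, the relation version of TrialRank has $R_n\le CK\sqrt{Ln}\,\log n$.*

*(b) Under Assumption 7, the partition version has $R_n\le CK\sqrt{(L+K^2)n}\,\log^3 n$.*

The proof shows that a trial costs about as much as one shuffle in expectation, and lowers a potential by an amount proportional to the square of that cost. This is the pattern of the information-ratio argument of Russo and Van Roy [12]. Running expensive tests rarely is familiar from restart schedules [10] and from change detection in bandits [2].

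Since $R_n\le nK$, we may assume that $n\ge L$ and that $n$ exceeds any fixed constant. Let $\rho=\mathbb E\,\Delta(A)$, where $A$ is a shuffle of the current partition.

**Lemma 1.** *Within a visible block, $\alpha(i)>\alpha(j)$ implies $\nu_i\ge\nu_j$. If (1) holds, then*

$$\rho\le\sum_{P\text{ visible}}\frac1{r_P}\sum_{j\in P}\Big(\max_{i\in P}\nu_i-\nu_j\Big).\tag{2}$$

*Proof.* As in Lemma 1 of [8], exchanging $i$ and $j$ preserves the law of the shuffle, so Assumption 3 gives the first claim. Item $j\in P$ is clicked with probability $\nu_j/r_P$. Subtracting the expected number of clicks from both sides of (1) gives (2). ∎

Call a trial *accurate* if all its estimates satisfy $|\hat\nu_i-\nu_i|\le x$ and all its probes satisfy $|Y_N-\nu_i|\le\sqrt{\Lambda/N}$ at every step. A relation is *valid* if $\alpha(i)>\alpha(j)$ for all $(j,i)\in G$, and a partition is valid if it is correct. Both initial states are valid. A valid relation yields a led partition, because the most attractive remaining item is never beaten by a remaining item.

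**Lemma 2.** *A trial from a valid state is accurate with probability at least $1-n^{-3}$. An accurate trial leaves the state valid. An accurate Peel$(x,j)$ that does not abort moves at least $j$ and fewer than $m$ items.*

*Proof.* An estimate is an average of $N\ge3r_P\Lambda/x^2$ independent variables in $[0,r_P]$ with variance at most $r_P$. By Bernstein's inequality it fails with probability at most

$$2\exp\Big(-\frac{Nx^2}{2r_P+2r_Px/3}\Big)\le2e^{-\Lambda}.$$

By Hoeffding's inequality a probe fails with probability at most $2N_0e^{-2\Lambda}$, and $N_0\le n^5$ for large $n$. A union bound over at most $n$ items proves the first claim.

Now suppose the trial is accurate. By Lemma 1, within a block $\hat\nu_i>\hat\nu_j+2x$ implies $\alpha(i)>\alpha(j)$. Hence every added pair and every cut made by Split is right. Every item moved by Drop is less attractive than $m$ items that stay in $B$.

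In Peel, the items of $B\setminus S$ have $\nu_i<\hat\nu_{(j)}-2x<\tau$, and each completed probe ends on the same side of $\tau$ as $\nu_i$. So the moved set is exactly $\{i\in B:\nu_i>\tau\}$, which consists of the most attractive items of $B$. It has at least $j$ members because $\nu_{(j)}\ge\hat\nu_{(j)}-x>\tau$. It has fewer than $m$ because it lies in $S$. ∎

Probing needs care, because the lists that show a particular item may be much worse than a typical shuffle. The next lemma controls their total cost. It uses the random threshold to keep most probes short, a device also used in replicable learning [6].

**Lemma 3.** *The expected regret of a trial from a valid state is at most $C(\rho+1/n)$.*

*Proof.* By the selection probabilities, it suffices to bound the expected regret of each test $e$ by $C\omega(e)(\rho+1/n)$. This is immediate for all estimation steps. It remains to treat the probes. Condition on step 1 of Peel$(x,j)$ and suppose it does not abort, so that $|S|<2j$.

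Put $d=x/(8j)$. An accurate probe of $i$ has stopped once $N>4\Lambda/(\nu_i-\tau)^2$, and no probe lasts more than $N_0\le1+4\Lambda/d^2$ rounds. Inaccurate probes add at most $2N_0^2e^{-2\Lambda}\le1$ to the expected length. Averaging over $\tau$, the expected length is at most

$$2+\frac{4\Lambda}{x}\int_{\mathbb R}\frac{dy}{\max\{d,|y|\}^2}=2+\frac{128\,j\Lambda}{x^2}.\tag{3}$$

Each round of this probe has expected regret $\rho_i=\mathbb E[\Delta(A)\mid i\text{ is shown}]$. Let $Z$ be the number of items of $S$ shown by a shuffle $A$, so that $\sum_{i\in S}\rho_i=r\,\mathbb E[\Delta(A)Z]$. Any $z$ given items of $B$ are all shown with probability at most $r^{-z}$. For $z=\lceil2e^2j/r+\Lambda\rceil$ this gives

$$\mathbb P(Z\ge z)\le\binom{|S|}{z}r^{-z}\le\Big(\frac{2ej}{rz}\Big)^z\le e^{-\Lambda}.$$

Since $0\le\Delta\le K$ and $Z\le K$,

$$\sum_{i\in S}\rho_i\le r\big(z\rho+K^2e^{-\Lambda}\big)\le C(j+r\Lambda)(\rho+1/n).\tag{4}$$

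By Wald's identity, the expected regret of the probes is at most the product of (3) and (4). As $j<m$, this is at most $C\omega(e)(\rho+1/n)$. ∎

**Lemma 4.** *Let $\Phi\ge0$ be a function of the state that has initial value $\Phi_1$ and never increases in an accurate trial. For a valid state, let $p$ be the expected decrease of $\Phi$ in one trial, counting inaccurate trials as zero. If $\rho\le\sqrt{\Gamma p}+\beta$ in every valid state, then*

$$R_n\le C\big(\sqrt{\Gamma\Phi_1n}+\beta n+1\big).$$

*Proof.* Let the algorithm run for $n$ complete trials. These cover the first $n$ rounds, and by Assumption 2 the extra rounds can only add regret. Some trial is inaccurate with probability at most $n^{-2}$, and this event contributes at most $nK\cdot n^{-2}\le1$ to $R_n$.

Let $I_t$ indicate that the first $t-1$ trials are accurate, and let $\rho_t$ and $p_t$ refer to the state before trial $t$. Lemma 3 gives $R_n\le C+C\sum_t\mathbb E[I_t\rho_t]$. Telescoping gives $\sum_t\mathbb E[I_tp_t]\le\Phi_1$. By Cauchy–Schwarz, $\sum_t\mathbb E[I_t\sqrt{p_t}]\le\sqrt{n\Phi_1}$. ∎

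*Proof of Theorem 1.* For $g\in[0,1]$, let $\phi(g)$ be the largest $x\in X$ with $6x\le g$, or zero if there is none. Then

$$g\le12\,\phi(g)+6/n.\tag{5}$$

*(a)* Let $\Phi$ count the pairs $(j,i)\notin G$ in which $i$ is one of the $K$ most attractive items. Then $\Phi_1\le KL$.

Take an item $j$ in a visible block $P$ with leader $i$, and put $g_j=\nu_i-\nu_j$. The pair $(j,i)$ is counted by $\Phi$, because the partition is led and items in one block are unrelated in $G$. Suppose $\phi(g_j)>0$. The test that covers $P$ with accuracy $\phi(g_j)$ is selected with probability $\phi(g_j)^2/(Dr_P\Lambda)$, and if accurate it adds this pair. Hence

$$p\ge\frac1{2D\Lambda}\sum_{P\text{ visible}}\ \sum_{j\in P}\frac{\phi(g_j)^2}{r_P}.$$

The coefficients $1/r_P$ in this double sum add up to $K$. So (2), (5) and Cauchy–Schwarz give $\rho\le12\sqrt{2KD\Lambda p}+6K/n$. Since $D\le C\Lambda$, Lemma 4 proves (a).

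*(b)* Let $u$ be the number of $c\in[K-1]$ for which positions $c$ and $c+1$ lie in the same block, and put

$$\Phi=u+m+K\log M.$$

No accurate trial increases any of the three terms, and $\Phi_1\le CK\Lambda$.

We use three kinds of gap. Let $g_c$ run over the differences between consecutive sorted values of $\nu$ inside the upper blocks; there are fewer than $K$ of them. Let $f_i=\nu_{(m)}-\nu_{(i)}$ for $m<i\le M$. Let $h_j=\nu_{(j)}-\nu_{(\min\{2j,m\})}$ for powers of two $j<m$, so that $\sum_jh_j=\nu_{(1)}-\nu_{(m)}$. By (2),

$$\rho\le K\sum_cg_c+\frac1r\sum_if_i+m\sum_jh_j.\tag{6}$$

Each sum is handled by one kind of test. Gaps with $\phi=0$ may be ignored in what follows.

An accurate Split$(\phi(g_c))$ cuts at the gap $g_c$, and each cut lowers $u$ by one. Therefore $p\ge\sum_c\phi(g_c)^2/(2D\Lambda)$, and by Cauchy–Schwarz,

$$K\sum_c\phi(g_c)\le\sqrt{2K^3D\Lambda p}.$$

An accurate Drop$(\phi(f_i))$ moves the item with value $\nu_{(i)}$. Each moved item lowers $K\log M$ by at least $K/M\ge1/r$. Therefore $p\ge\sum_i\phi(f_i)^2/(2Dr^2\Lambda)$, and

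$$\frac1r\sum_i\phi(f_i)\le\sqrt{2LD\Lambda p}.$$

Finally consider Peel$(x,j)$ with $x=\phi(h_j)$. If the estimates are accurate, every member of $S$ has $\nu_i\ge\nu_{(j)}-5x>\nu_{(\min\{2j,m\})}$, so step 1 does not abort. With probability at least $1/2$, the threshold $\tau$ is then farther than $x/(8j)$ from all of the fewer than $2j$ values $\nu_i$, $i\in S$. In that case no accurate probe aborts. By Lemma 2, with probability at least $1/3$ the test is accurate and lowers $m$ by at least $j$. Therefore $p\ge\sum_j\phi(h_j)^2/(3D(m+r)\Lambda^2)$. There are at most $\Lambda$ values of $j$, and $m^2(m+r)\le K^3+KL$, so

$$m\sum_j\phi(h_j)\le\sqrt{3(K^3+KL)D\Lambda^3p}.$$

Here $D\le C\Lambda^2$. Substituting the three bounds into (6) by way of (5) gives

$$\rho\le C\sqrt{K(L+K^2)\Lambda^5p}+18K^2/n,$$

and Lemma 4 proves (b). ∎

The next two theorems show that neither bound can be improved by more than logarithmic factors. They are proved in Appendices B and C.

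**Theorem 2.** *Let $n\ge L\ge120$. For every algorithm there is a problem satisfying Assumptions 1–3 and 5 on which $R_n\ge c_0K\sqrt{Ln}$.*

Rates of order $K\sqrt{Ln}$ are familiar from semi-bandits with a free parameter for every item and position [1]. Assumption 3 rules out that freedom, since all positions must agree on one order of the items. The difficulty in Theorem 2 is that this order is revealed one item at a time.

**Theorem 3.** *There is a universal $K_0$ such that the following holds whenever $L\ge K\ge K_0$ and $n\ge K^2$. For every algorithm there is a problem satisfying Assumptions 1–3 and 6 on which*

$$R_n\ge\frac{c_0K^2\sqrt n}{\log K}.$$

*Moreover, in this problem, for every shuffle $A$ of a correct partition and every $k\le K$,*

$$\mathbb P\big(v(A,k)<v_k^*\mid A(k)=a^*(k)\big)\le e^{-\lfloor K/5\rfloor/32}.$$

Both lower bounds apply under Assumption 7. When $K<K_0$, the term $K^2\sqrt n$ is already covered by Theorem 2. Combining the three theorems gives the following.

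**Corollary 1.** *Let $L\ge120$ and $n\ge L+K^2$, and let Assumptions 1–3 hold. Up to factors polylogarithmic in $n$, the minimax regret is*

- *$K\sqrt{Ln}$ under Assumption 5;*
- *$K\sqrt{Ln}+K^2\sqrt n$ under Assumption 7;*
- *$K^2\sqrt n$ under Assumption 6, provided $K\ge K_0$ and $L\le K^2$.*

## 6 Conclusions

The inequality behind the analysis of TopRank supports regret $K\sqrt{Ln}$ and nothing smaller. Any proof of a better bound under Assumptions 1–4 must therefore take more from Assumption 4 than inequality (1). If the inequality is available only for correct partitions, the rate rises to $K\sqrt{Ln}+K^2\sqrt n$. For re-ranking, a guarantee on slightly wrong partitions is thus worth a factor of $\sqrt K$ to any algorithm.

We have not determined the logarithmic factors, nor the rate under Assumption 6 when $L\gg K^2$. TrialRank discards its data after every test and was designed to establish these rates. We make no claim about its practical performance.

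## References

[1] J.-Y. Audibert, S. Bubeck and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.

[2] P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.

[3] V. de la Peña and H. Zou. TopRank+: A refinement of TopRank algorithm. arXiv:2001.07617, 2020.

[4] C.-S. Gauthier, R. Gaudel and E. Fromont. UniRank: Unimodal bandit algorithm for online ranking. *ICML*, 2022.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[6] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

[7] M. Joseph, M. Kearns, J. Morgenstern and A. Roth. Fairness in learning: Classic and contextual bandits. *NeurIPS*, 2016.

[8] T. Lattimore, B. Kveton, S. Li and Cs. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*, 2018.

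[9] S. Li, T. Lattimore and Cs. Szepesvári. Online learning to rank with features. *ICML*, 2019.

[10] M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 1993.

[11] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

[13] D. Vial, S. Sanghavi, S. Shakkottai and R. Srikant. Minimax regret for cascading bandits. *NeurIPS*, 2022.

[14] M. Zoghi, T. Tunys, M. Ghavamzadeh, B. Kveton, Cs. Szepesvári and Z. Wen. Online learning to rank in stochastic click models. *ICML*, 2017.

## A Proof of the relations between the assumptions

Let $P$ be a block with leader $i$, and let $I$ be its set of visible positions. Its term on the right of (1) equals

$$\sum_{k\in I}\mathbb E[v(A,k)\mid A(k)=i].$$

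So (1) holds whenever each of these expectations is at least $v_k^*$.

In a led partition, every item more attractive than the leader $i$ of a visible block lies in an earlier block. Hence $\alpha(i)\ge\alpha(a^*(k))$ for $k\in I$. Exchanging $i$ with $a^*(k)$ and applying Assumptions 3 and 4 gives $v(a,k)\ge v^*_k$ whenever $a(k)=i$. This is the argument of [8], and it proves $4\Rightarrow5$.

In a correct partition $a^*(k)\in P$, so the same exchange preserves the law of the shuffle. Assumption 3 then gives

$$\mathbb E[v(A,k)\mid A(k)=i]\ge\mathbb E[v(A,k)\mid A(k)=a^*(k)],$$

which proves $6\Rightarrow7$. The implications $4\Rightarrow6$ and $5\Rightarrow7$ are immediate.

For the user who looks ahead, fix $1\ge\chi_1\ge\dots\ge\chi_K>0$. For $k\le K$, let $v(a,k)$ be $\chi_k\alpha(a(k))$, halved when $k<K$ and $a(k+1)$ is more attractive than $a(k)$. Assumption 2 follows from the rearrangement inequality. If position $k$ is not halved, it stays so when a more attractive item is exchanged into it, which gives Assumption 3. The leader of a block in a led partition is never halved, which gives Assumption 5. For $K\ge3$, Assumption 4 fails at position 2 of any list with $a(2)=a^*(2)$ and $a(3)=a^*(1)$.

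## B Proof of the lower bound in Theorem 2

Both lower bounds use the following fact. For $q\in[1/4,3/4]$, the relative entropy of $\mathrm{Ber}(q')$ with respect to $\mathrm{Ber}(q)$ is at most the $\chi^2$-divergence, which is

$$\frac{(q'-q)^2}{q(1-q)}\le\frac{16}3(q'-q)^2.\tag{7}$$

In the present construction, an item stands out only after all better items have been found. This is the chain principle of oracle lower bounds in optimization [11].

**The problems.** Let $\kappa=\min\{K,\lfloor L/120\rfloor\}\ge K/240$ and $\varepsilon=\sqrt{L/n}/44$. Call position $k$ of an action *clean* if every item more attractive than $a(k)$ is placed above it. Define

$$v(a,k)=\alpha(a(k))\Big(\tfrac12+\varepsilon\,\mathbb 1\{k\text{ is clean}\}\Big)\mathbb 1\{k\le\kappa\}.$$

Assumption 1 is clear. Every position of $a^*$ is clean, which gives Assumption 2. If $k$ is clean and a more attractive item is exchanged into it, all still better items remain above $k$. So $k$ stays clean, which gives Assumption 3. In a led partition the leader of a visible block is always in a clean position, so the criterion of Appendix A gives Assumption 5.

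Fix the algorithm. For a fixed order of the items, $R_n$ is continuous in the entries of $v$, and $\alpha$ can be taken arbitrarily close to 1 with that order. It therefore suffices to prove the bound with the factor $\alpha(a(k))$ removed. Draw the order $y_1,\dots,y_L$, best first, uniformly at random. Let $\mathbb P$ be the joint law of the order and the interaction.

**Stages.** Let $\ell(a)$ be the largest $i\ge0$ such that $y_1,\dots,y_i$ all lie in the first $\kappa$ positions. A clean position $k\le\kappa$ must hold one of $y_1,\dots,y_{\ell(a)}$, so

$$\Delta(a)\ge\varepsilon(\kappa-\ell(a)).\tag{8}$$

Put $h=\lfloor n/(2\kappa)\rfloor$ and $T=\lceil4n/\kappa\rceil$. Since $n/\kappa\ge120$, we have $h+T\le5n/\kappa\le15h$.

Let $N_i(t)$ count the rounds $s\le t$ with $\ell(A_s)\ge i$. Let $t_i$ be the first $t$ with $N_i(t)\ge h$, or $n$ if there is none. Then $t_0\le t_1\le\cdots$. We claim that for $1\le i\le\kappa$,

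$$\mathbb P(E_i)\le\tfrac14,\qquad\text{where }E_i=\{t_i<n\text{ and }t_i\le t_{i-1}+T\}.\tag{9}$$

Let $s=\min\{n,t_{i-1}+T\}$. Then $N_{i-1}(s)\le h+T$, and $E_i$ implies $N_i(s)\ge h$.

Let $\mathbb Q$ be the joint law when only $y_1,\dots,y_{i-1}$ can receive the bonus $\varepsilon$. Under $\mathbb Q$, condition on these items and on the whole interaction. This determines $s$ and leaves the remaining items uniformly ordered. For $z\ge1$, the conditional probability that $\ell(A_t)\ge i-1+z$ is therefore at most

$$(\kappa/L)^z\,\mathbb 1\{\ell(A_t)\ge i-1\}.$$

Taking $z=1$ gives $\mathbb E_{\mathbb Q}N_i(s)\le(\kappa/L)(h+T)\le h/8$. Hence $\mathbb Q(N_i(s)\ge h)\le1/8$.

In round $t$, the two models differ in at most $(\ell(A_t)-i+1)_+$ positions. Restrict both laws to the order and the interaction up to the stopping time $s$. The chain rule, (7) and a sum over $z$ give

$$\mathrm{KL}(\mathbb Q,\mathbb P)\le6\varepsilon^2\cdot\frac{2\kappa}L(h+T)\le\frac{60\,\varepsilon^2n}L<\frac1{32}.$$

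By Pinsker's inequality the total variation distance is at most $1/8$, which proves (9).

**Regret.** Let $\kappa'=\lceil\kappa/2\rceil$. If $t_{\kappa'}<n$, then fewer than $n/T\le\kappa'/2$ of the increments $t_i-t_{i-1}$, $i\le\kappa'$, exceed $T$. So at least $\kappa'/2$ of the events $E_1,\dots,E_{\kappa'}$ occur. By (9) and Markov's inequality, this has probability at most $1/2$.

Otherwise $N_{\kappa'}(n)\le h\le n/2$, and by (8) at least $n/2$ rounds have regret at least $\varepsilon\kappa/2$. The regret averaged over the order is thus at least

$$\frac{\varepsilon\kappa n}8=\frac{\kappa\sqrt{Ln}}{352},$$

and some order attains this value. ∎

## C Proof of the lower bound in Theorem 3

The learner will know the rank of each of the best $K$ items to within $O(\log K)$ places. All lists earn the same total, except those that get a long prefix exactly right as a set. Overlapping scores prevent the learner from finding such a prefix. A similar staircase is used by Joseph et al. [7] against learners that obey a fairness constraint. Here the learner is unrestricted, so the click model itself must make approximate sorting worthless.

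**The problems.** Put

$$b=\lfloor K/5\rfloor,\qquad w=\lceil36\log K\rceil,\qquad\eta=\frac1{4(w+1)\sqrt n},\qquad\varepsilon=\frac{\eta\,b^3}{256K^2},$$

and choose $K_0$ so that $w+1\le b$ for all $K\ge K_0$. Given $\xi\in\{0,1\}^K$, define scores

$$\theta_i=K-i+\big(w+\tfrac12\big)\xi_i\quad(i\le K),\qquad\qquad\theta_i=-i/L\quad(i>K).$$

The first $K$ scores are distinct nonnegative multiples of $1/2$. Attractiveness will follow the order of the scores. Let $T_c$ be the set of the $c$ highest-scoring items, and let

$$W=\big\{a:\{a(1),\dots,a(c)\}=T_c\text{ for some }b\le c\le4b\big\}.$$

With $\chi_k=(K+1-k)_+/K$, put

$$F(a)=\sum_{k=1}^K\chi_k\theta_{a(k)}=\frac1K\sum_{c=1}^K\sum_{l=1}^c\theta_{a(l)}.\tag{10}$$

The action $a^*$ maximizes each inner sum. Set $v(a,k)=0$ for $k>K$, and otherwise

$$v(a,k)=\frac12+\eta\Big(\chi_k\theta_{a(k)}-\frac{F(a)}K\Big)+\varepsilon\,\mathbb 1\{k\le b,\ a\in W\}.\tag{11}$$

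The bracket is at most $2K$ in absolute value, and $\varepsilon\le\eta K$. Since $n\ge K^2$, these probabilities lie in $[1/4,3/4]$, with or without the last term.

**Assumptions 2 and 3.** The brackets in (11) sum to zero over $k$, and $a^*\in W$. Hence

$$\Delta(a)=b\varepsilon\,\mathbb 1\{a\notin W\},\tag{12}$$

which gives Assumption 2.

Now exchange the item $j=a(k)$, where $k\le K$, with an item $i=a(l)$ of higher score. This changes $F$ by $(\chi_k-\chi_l)(\theta_i-\theta_j)$. So the bracket at position $k$ grows by at least $\chi_k(1-1/K)(\theta_i-\theta_j)>0$.

Suppose also that $k\le b$ and $a\in W$ with prefix $T_c$. Then $j\in T_c$, so $i\in T_c$, and the exchange keeps the action in $W$. In every case, therefore, $v(\cdot,k)$ strictly increases. There are finitely many exchanges, so Assumption 3 holds for any $\alpha$ that is ordered like $\theta$ and has ratios close enough to 1.

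**Assumption 6.** Let $A$ be a shuffle of a correct partition, conditioned on $A(k)=a^*(k)$. Then

$$v(A,k)-v_k^*=\frac\eta K\big(F(a^*)-F(A)\big)-\varepsilon\,\mathbb 1\{k\le b,\ A\notin W\}.$$

This is nonnegative if $k>b$. It is also nonnegative if some block ends at a position in $[b,4b]$, since then $A\in W$.

In the remaining case, $k\le b$ and one block covers all positions from $b$ to its end $e>4b$. This block contains $a^*(b+1),\dots,a^*(2b)$. Let $Z$ count how many of these $b$ items are placed after position $3b$. The conditioning fixes none of these items and no position after $3b$. So $Z$ is hypergeometric with $b$ draws and success proportion at least $(e-3b)/e\ge1/4$.

For each of the $b$ values $c\in\{2b+1,\dots,3b\}$, the first $c$ positions miss at least $Z$ members of $T_c$. Their replacements have score at most $\theta_{a^*(c+1)}$. The missing scores exceed this value by distinct positive multiples of $1/2$. Hence the $c$th inner sum in (10) falls short of its maximum by at least $(1+\dots+Z)/2\ge Z^2/4$. It follows that

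$$v(A,k)-v_k^*\ge\frac{\eta\,bZ^2}{4K^2}-\varepsilon=\varepsilon\Big(\Big(\frac{8Z}b\Big)^2-1\Big).$$

Since $\mathbb EZ\ge b/4$, Jensen's inequality gives Assumption 6. The right side is negative only if $Z<b/8$. By Hoeffding's inequality for sampling without replacement [5], $\mathbb P(Z\le\mathbb EZ-sb)\le e^{-2s^2b}$ for $s>0$. Taking $s=1/8$ proves the last claim of the theorem.

**No prefix can be found without the bonus.** Fix the algorithm and draw $\xi$ uniformly. Let $\mathbb P$ be the joint law of $\xi$ and the interaction. Let $\mathbb Q$ be the same law when the last term of (11) is deleted. We show that

$$\mathbb Q(A_t\in W)\le K^{-4}\qquad\text{for all }t\le n.\tag{13}$$

Suppose the first $c$ items of $A_t$ form $T_c$, where $b\le c\le4b$. The $c$th largest score $z$ lies in $[K-c,\ K-c+w+\frac12]$. Let $J$ consist of the $w$ integers in $(K-z,\ K-z+w]$. Then $J\subseteq[K]$, because $w+1\le b$ and $5b\le K$. For $i\in J$ we have $K-i<z\le K-i+w$, so $i\in T_c$ exactly when $\xi_i=1$. In other words, the vector

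$$g=\big(\mathbb 1\{A_t^{-1}(i)\le c\}\big)_{i\in J}$$

equals $\xi_J$. There are at most $K^2$ choices of $c$ and of an interval $J\subseteq[K]$ of length $w$, and $K^2e^{-w/6}\le K^{-4}$. So it suffices to prove $\mathbb Q(g=\xi_J)\le e^{-w/6}$ for each fixed choice.

Condition on $\xi$ outside $J$, and let $\mathbb Q_y$ be the law of the interaction under $\mathbb Q$ when $\xi_J=y$. Fix an action $a$. Changing $\xi_J$ from $0$ to $y$ changes at most $w$ of the numbers $\chi_k\theta_{a(k)}$, each by at most $w+1$. Subtracting the average over $k$ does not increase the Euclidean norm. The two vectors of click probabilities are therefore at squared distance at most

$$\eta^2w(w+1)^2=\frac w{16n}.$$

By (7) and the independence of the clicks, the likelihood ratio of one round has conditional second moment at most $e^{w/(3n)}$ under $\mathbb Q_0$. Iterating over the rounds gives $\mathbb E_{\mathbb Q_0}[(d\mathbb Q_y/d\mathbb Q_0)^2]\le e^{w/3}$. Two applications of Cauchy–Schwarz now yield

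$$2^{-w}\sum_y\mathbb Q_y(g=y)\le2^{-w}e^{w/6}\sum_y\sqrt{\mathbb Q_0(g=y)}\le2^{-w/2}e^{w/6}\le e^{-w/6}.$$

This proves (13).

**Restoring the bonus.** The models behind $\mathbb P$ and $\mathbb Q$ differ only in rounds with $A_t\in W$, and then by $\varepsilon$ in each of $b$ positions. Also $\varepsilon^2n\le\eta^2K^2n\le K^2/144$. The chain rule, (7) and (13) give

$$\mathrm{KL}(\mathbb Q,\mathbb P)\le6b\varepsilon^2nK^{-4}\le\frac18.$$

By Pinsker's inequality, $\mathbb P(A_t\in W)\le K^{-4}+1/4\le1/2$ for every $t\le n$. By (12), the regret averaged over $\xi$ is at least

$$\frac{b\varepsilon n}2=\frac{b^4\sqrt n}{2048\,K^2(w+1)}\ge\frac{c_0K^2\sqrt n}{\log K},$$

and some $\xi$ attains this value. ∎
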